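\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A de Finetti type theorem and an equivalence--singularity dichotomy for irreducible multicolor urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the law of the whole sequence of colors drawn from a $d$-color urn in which every color is present at the start. The replacement matrix is constant, nonnegative and irreducible, but need not be balanced, and its principal eigenvalue is normalized to $1$. Condition on the almost sure limit attached to the nonprincipal eigenvalues $\lambda$ with $\re\lambda>1/2$. We show that the conditional law is equivalent (mutually absolutely continuous) to that of a balanced urn, with signed replacements and deterministic transfers between colors, in which each such $\lambda$ is replaced by $1-\lambda$. We then show that two irreducible urns have equivalent or singular laws, and find the complete invariant. In particular, if all nonprincipal eigenvalues have real part less than $3/4$, the urn is equivalent to a balanced urn with signed replacements, and $3/4$ is sharp. The invariant is determined by $d-1$ independent infinite runs, and no smaller number suffices for all urns. For stochastic matrices we find the almost sure limit of the least squares estimator. It is the true matrix exactly when no eigenvalue with real part greater than $1/2$ has more Jordan blocks than there are runs.
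\end{abstract}

{\bf Keywords and Phrases:} Urn models, de Finetti's theorem, Absolute continuity, Identifiability, Martingale.

{\bf 2020 Subject classification:} Primary: 60G30; Secondary: 60F15, 60G42, 62M05.

\section{Introduction}

Consider an urn containing $d\ge2$ colors, in positive real amounts given by a column vector $W_0$, and let $R$ be a nonnegative irreducible $d\times d$ matrix. At each trial a color is drawn with probability proportional to its amount, and the corresponding row of $R$ is added to the urn. Let $\chi_n$ be the indicator vector of the $n$-th color and $N_n=\chi_1+\cdots+\chi_n$, so that $W_n=W_0+R'N_n$. We write $P_R$ for the law of the sequence $(\chi_n)$ and $\cF_n$ for the $\sigma$-field of the first $n$ trials. After multiplying $R$ and $W_0$ by a constant, the principal eigenvalue is $1$. Let $\pi$ be the probability vector with $R'\pi=\pi$. It is classical that $W_n/n\to\pi$, and hence $N_n/n\to\pi$, almost surely (Athreya and Karlin \cite{ak}, Janson \cite{janson}).

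For stochastic $R$, Basak and Dasgupta \cite{bd} split $W_n$ according to whether a nonprincipal eigenvalue has real part below, equal to or above $1/2$. They showed that the three parts have independent limits. The first two are normal. The third is an almost sure limit $Z$, whose nature their method leaves open. For P\'olya's urn, $R=I$, the role of the almost sure limit is completely known: given the limit, the draws are independent and identically distributed (Blackwell and Kendall \cite{bk}, Freedman \cite{freedman}). Consequently one run of P\'olya's urn cannot be told from sampling without reinforcement, an instance of the problem of true and apparent contagion discussed by Feller \cite{feller}. This article answers the two corresponding questions for irreducible urns. What is the process given $Z$? What do the draws reveal about $R$?

Let $H=\{u\in\mathbb R^d:\sum u_j=0\}$, with inner product $\ip uv=\sum u_jv_j/\pi_j$. Define a linear map $M$ of $H$ and a linear form $a$ on $H$ by
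\[
R'u=Mu+a(u)\pi,\qquad u\in H.
\]
The eigenvalues of $M$ are the nonprincipal eigenvalues of $R$. The urn is \emph{balanced}, that is, all row sums equal $1$, exactly when $a=0$. With $D_n=N_n-n\pi$ we have
\begin{equation}\label{rule}
E\{\chi_{n+1}|\cF_n\}=\pi+f(D_n/n)+O(1/n),\qquad f(u)=\frac{Mu}{1+a(u)}.
\end{equation}
Call an eigenvalue of $M$ \emph{large} if its real part exceeds $1/2$. Let $H_+$ be the real spectral subspace of the large eigenvalues, and $H_-$ that of the others. Put $b=a\circ(I-M)^{-1}$. For $z\in H_+$ and large $t$, define the \emph{trend}
\begin{equation}\label{trend}
T_t(z)=\sigma^Mz,\quad\mbox{where $\sigma=\sigma(t,z)\sim t$ solves }\ \sigma-b(\sigma^Mz)=t.
\end{equation}
For a balanced urn $T_t(z)=t^Mz$. Let $\Phi$ be the radial projection of $H$ onto the ball of radius $\frac12\min_j\sqrt{\pi_j}$. Its only purpose is to keep probabilities positive. We write $\approx$ for mutual absolute continuity. Our first main result is the following.

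\begin{theorem}\label{th1}
There is a linear map $M^\flat$ of $H$, depending only on $\pi$ and $M$, whose eigenvalues are those of $M$ with each large $\lambda$ replaced by $1-\lambda$, and for which the following holds. For $z\in H_+$ let $Q_z$ be the law under which the $(n+1)$-st color is drawn with probabilities
\begin{equation}\label{qz}
q_n^z=\pi+\Phi\Big(T_{n+1}(z)-T_n(z)+M^\flat\,\frac{D_n-T_n(z)}{n}\Big),\qquad q_0^z=\pi.
\end{equation}
Then $P_R$-almost surely there is a unique $Z\in H_+$ such that $D_n-T_n(Z)=O(\sqrt n\log^dn)$, and for every positive continuous probability density $\gamma$ on $H_+$,
\[
P_R\approx\int_{H_+}Q_z\,\gamma(z)\,dz.
\]
The law of $Z$ is equivalent to Lebesgue measure on $H_+$, and
\[
P_R(\,\cdot\,|Z=z)\approx Q_z\quad\mbox{for almost every }z.
\]
\end{theorem}

If $H_+=\{0\}$ the integral means $Q_0$. The map $M^\flat$ is given explicitly in lemma \ref{reflect}. Under $Q_z$ the projection $\Phi$ acts only finitely often. Apart from those trials, $Q_z$ is a balanced urn without large eigenvalues, in which deterministic amounts are moved between the colors. Its replacement matrix may have negative entries. Formally putting $M=I$ and $T_n(z)=nz$ gives $M^\flat=0$ and the constant probabilities $\pi+z$. So de Finetti's description of P\'olya's urn is the reflection $1\mapsto0$, and theorem \ref{th1} shows that it survives for irreducible urns with equivalence of laws in place of equality.

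The second question brings in a new threshold. Let $\lambda_*$ be the maximum of $1/2$ and the real parts of the eigenvalues of $M$. Let $V$ be the real spectral subspace of the eigenvalues $\nu$ with $\re\nu+\lambda_*\ge3/2$. Thus $V\subset H_+$, and $V=\{0\}$ exactly when $\lambda_*<3/4$. Put
\[
\cI(R)=(\pi,\ M,\ a|_V).
\]

\begin{theorem}\label{th2}
Consider nonnegative irreducible $d\times d$ matrices with principal eigenvalue $1$, and arbitrary positive initial compositions.

{\bf 1.} If $\cI(R)=\cI(\tilde R)$ then $P_R\approx P_{\tilde R}$. Otherwise the two laws are singular.

{\bf 2.} There is a Borel function of $d-1$ independent infinite runs which equals $\cI(R)$ almost surely, for every $R$.

{\bf 3.} If $1\le r\le d-2$, no Borel function of $r$ independent runs has this property, even for symmetric stochastic matrices with positive entries.
\end{theorem}

Here are some examples, before normalization. The unbalanced urn $\left(\begin{smallmatrix}7&3\\1&5\end{smallmatrix}\right)$ and Friedman's urn $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ have equivalent laws, so every almost sure property of the draws of one holds for the other. The urns $\left(\begin{smallmatrix}15&3\\1&13\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}7&1\\1&7\end{smallmatrix}\right)$ also share $\pi$ and $M$, but their eigenvalue ratio is $3/4$ and their laws are singular. Finally, take three colors and add five balls of the color drawn and one of each other color. The normalized eigenvalues are $1,4/7,4/7$. We shall see that this urn is equivalent to a mixture of ordinary urns with eigenvalues $1,4/7,3/7$. Thus one infinite run cannot decide whether the rule treats the three colors alike.

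We now relate these theorems to earlier work. Almost sure limits for large eigenvalues are well known \cite{freedman,ak,janson,bd}; see also Pouyanne \cite{pouyanne}. The first assertion of theorem \ref{th1} is of this familiar kind. For balanced urns, Mailler \cite{mailler} studied the laws of individual components of $Z$, and M\"uller \cite{muller} proved a central limit theorem around the random trend. These results concern the composition of the urn at a large time. They do not compare laws on the space of sequences, and to our knowledge the remaining assertions of theorems \ref{th1} and \ref{th2} are new.

Bercu and Laulin \cite{bl} estimated the parameter of the elephant random walk, which corresponds to a symmetric two-color urn. For linear autoregressions, the failure of least squares at an explosive root with several Jordan blocks was studied by Nielsen \cite{nielsen} and by Phillips and Magdalinos \cite{pm}. Basak and Lee \cite{blee} proved consistency for Ornstein--Uhlenbeck processes with distinct explosive eigenvalues. The reflection of eigenvalues is familiar from Riccati equations (Willems \cite{willems}) and from conditioned linear diffusions (see Cranston, Orey and R\"osler \cite{cor}), and this suggested the form of (\ref{qz}). An urn has neither Gaussian noise nor, in general, a linear drift. The threshold $3/4$ comes from the nonlinearity.

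Theorem \ref{th1} is proved in the next section, by applying Laplace's method to a likelihood ratio along each sample path. Section 3 treats least squares for stochastic matrices. Section 4 shows that an urn with too many Jordan blocks for a large eigenvalue is equivalent to a mixture of different urns, and proves part 3 of theorem \ref{th2}. Parts 1 and 2 are contained in theorem \ref{th5}. Four martingale lemmas are collected in the appendix.

\section{Proof of theorem 1.1}

Reflection can produce negative entries, so we work from the start with a larger class of matrices. Let $\cR$ be the set of triples $R=(\pi,M,a)$ in which $\pi$ is a positive probability vector, all eigenvalues of $M$ have real part less than $1$, and the row sums $1+a(e_j-\pi)$ are positive. Here $e_j$ are the unit vectors. Write $u_n=D_n/n$. A law with conditional probabilities $p_n=E\{\chi_{n+1}|\cF_n\}$ is an \emph{urn law for $R$} if
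\begin{itemize}
\item every $p_n$ has positive entries;
\item $u_n\to0$ almost surely;
\item $p_n=\pi+f(u_n)+O(1/n)$ along every sequence with $u_n\to0$.
\end{itemize}
The urns of the introduction satisfy these conditions. For any $R\in\cR$ we get an urn law by taking $p_n=\pi+f(u_n)$ when $|u_n|\le\rho$ and $p_n=\pi$ otherwise, where $\rho>0$ is small and is chosen as a Borel function of $R$. Indeed, lemma \ref{lln} applies with $L=(1+\delta)M$ and $\delta$ small. By lemma \ref{hell} any two urn laws for $R$ are equivalent. From now on $R\in\cR$, and $P=P_R$ is any urn law for $R$. All results are proved in this generality.

Constants in $O(\cdot)$ may depend on the sample path. We write $\tO(n^x)$ for $O(n^x\log^Cn)$ with a nonrandom $C$. The letter $m$ always denotes a power of $2$. Let $\Pi_\pm$ be the projections given by $H=H_+\oplus H_-$, and let $B=M-\frac12I$. Fix $c\in(0,1/3)$ with $c<1-\re\lambda$ for all eigenvalues $\lambda$ of $M$. Fix $\eta\in(0,c/4)$ with $3\eta<\re\lambda-1/2$ for all large $\lambda$.

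We first construct the reflection. Let $U\supset H_-$ be an $M$-invariant subspace, let $\Pi$ be the orthogonal projection onto $U^\perp$, and let $B_U=\Pi B|_{U^\perp}$. The spectrum of $B_U$ lies in the open right half plane, so we may put
\[
G_U=\int_0^\infty e^{-sB_U}e^{-sB_U^*}\,ds,\qquad J_U=G_U^{-1}\Pi.
\]
We write $J=J_{H_-}$ and define $M^\flat=M-J$.

\begin{lemma}\label{reflect}
The map $J_U$ is self-adjoint and nonnegative, has kernel $U$ and trace $2\tr B_U$, and satisfies
\begin{equation}\label{ricc}
J_UB+B^*J_U=J_U^2.
\end{equation}
The map $M-J_U$ agrees with $M$ on $U$. Its eigenvalues on $H/U$ are the numbers $1-\lambda$, where $\lambda$ runs over the eigenvalues of $M$ on $H/U$. Finally, $(M-J_U)^\flat=M^\flat$.
\end{lemma}

{\bf Proof.} We have $\Pi B=B_U\Pi$ and $B_UG_U+G_UB_U^*=I$. These give (\ref{ricc}) and $B_U-G_U^{-1}=-G_UB_U^*G_U^{-1}$, and hence everything except the last statement.

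Write $(M-J_U)^\flat=M-J_U-J_1$. Then $J_1\ge0$ solves (\ref{ricc}) with $B-J_U$ in place of $B$. Adding the two equations shows that $J_2=J_U+J_1$ solves (\ref{ricc}). Its kernel $U_2$ is therefore $M$-invariant, and the inverse $G$ of $J_2$ on $U_2^\perp$ is a positive definite solution of $B_{U_2}G+GB_{U_2}^*=I$. This forces the spectrum of $B_{U_2}$ into the open right half plane, so $U_2\supset H_-$. On $U_2$ we have $M=M-J_2$, which has no large eigenvalue, so $U_2=H_-$. The equation for $G$ then has only one solution, and $J_2=J$. \hfill$\Box$

\medskip
Next we collect the properties of the trend. We have $\|\sigma^M\|=O(\sigma^{1-c})$. So if $t\ge1$ and $|z|\le\epsilon_0t^c$, with $\epsilon_0$ small, equation (\ref{trend}) has exactly one root in $[t/2,2t]$. For larger $z$ put $T_t(z)=T_t(\epsilon_0t^cz/|z|)$. This makes each $T_n$ continuous. For a given $z$ the convention concerns only finitely many $n$, so it does not affect the null sets of $Q_z$. Uniformly for bounded $z$ and large $t$, we have $\sigma(t,z)=t(1+O(t^{-c}))$ and
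\begin{equation}\label{tprop}
T_t=O(t^{1-c}),\qquad \frac{dT_t}{dt}=f(T_t/t),\qquad z=(t+b(T_t))^{-M}T_t.
\end{equation}
The differential equation follows by differentiating (\ref{trend}) and using $b-bM=a$. It gives $T_{k+1}-T_k=f(T_k/k)+O(1/k)$. The derivative of $T_t$ in $z$ is $O(t)$.

The difference $e_t=T_t(z)-T_t(\tilde z)$ lies in $H_+$ and satisfies $de_t/dt=(M+O(t^{-c}))e_t/t$. Choose an inner product on $H_+$ for which $\ip x{Mx}_*\ge(\frac12+3\eta)|x|_*^2$. Differentiating $|e_t|_*^2$ shows that for $|z|,|\tilde z|\le K$ and $k_0(K)\le k\le n$,
\begin{equation}\label{sep}
|T_k(z)-T_k(\tilde z)|\le const.\,(k/n)^{1/2+2\eta}\,|T_n(z)-T_n(\tilde z)|.
\end{equation}
Also, since $\|\sigma^{-M}\Pi_+\|=O(\sigma^{-1/2-2\eta})$,
\begin{equation}\label{inv}
x_n\in H_+,\quad x_n=T_n(z)+O(n^{1/2+\eta})\quad\Longrightarrow\quad(n+b(x_n))^{-M}x_n\to z.
\end{equation}

\subsection{Idea of the proof}

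We show that under both $P$ and $Q_z$ the counts stay close to a trend. We then compare the two laws along such paths.

{\bf Step A:} We work under $P$. Put $\zeta_{k+1}=\chi_{k+1}-p_k$, $s_k=k+a(D_k)$ and $\sigma_k=\max\{k+b(D_k),k/2\}$. Both $s_k$ and $\sigma_k$ lie between nonrandom positive multiples of $k$. For large $k$,
\begin{eqnarray*}
D_{k+1}-D_k&=&MD_k/s_k+\zeta_{k+1}+O(1/k),\\
\sigma_{k+1}-\sigma_k&=&\sigma_k/s_k+b(\zeta_{k+1})+O(1/k).
\end{eqnarray*}
Expanding $(\sigma_{k+1}/\sigma_k)^{-M}$, we see that the drifts cancel:
\[
\sigma_{k+1}^{-M}D_{k+1}-\sigma_k^{-M}D_k=\sigma_k^{-M}\big\{\zeta_{k+1}-b(\zeta_{k+1})MD_k/\sigma_k+O(1/k)\big\}.
\]
The first two terms in braces form a bounded martingale difference. Azuma's inequality and the Borel--Cantelli lemma give, almost surely and uniformly for $m\le l\le2m$,
\[
\sigma_l^{-M}D_l-\sigma_m^{-M}D_m=\sigma_m^{-M}\,O(\sqrt{m\log m}).
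\]
Apply $\Pi_-$ and add the dyadic blocks below $n$, using $\|x^M\Pi_-\|=O(\sqrt x\,(1+\log x)^{d-2})$ for $x\ge1$. Apply $\Pi_+$ and add the blocks above $n$, using the bound stated before (\ref{inv}). We find that $Z=\lim\sigma_n^{-M}\Pi_+D_n$ exists, and that $D_n=\sigma_n^MZ+O(\sqrt n\log^dn)$. Hence $\sigma_n$ solves (\ref{trend}), with $z=Z$, for some $t=n+O(\sqrt n\log^dn)$. Therefore
\begin{equation}\label{close}
D_n=T_n(Z)+O(\sqrt n\log^dn).
\end{equation}
By (\ref{inv}) with $x_n=\Pi_+D_n$, at most one $Z$ satisfies (\ref{close}), and it is a Borel function of the path. We use the letter $Z$ for this function under every law.

{\bf Step B:} We work under $Q_z$. Since $\Phi$ multiplies its argument by a number in $[0,1]$, lemma \ref{lln} applies with $L=M^\flat$ and gives $u_n\to0$. So $\Phi$ is eventually inactive. From then on $E_k=D_k-T_k(z)$ satisfies
\[
E_{k+1}=E_k+M^\flat E_k/k+(\chi_{k+1}-q_k^z).
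\]
This is the recursion of step A with $a=0$ and with no large eigenvalue. Thus (\ref{close}) holds $Q_z$-almost surely, with $Z=z$.

{\bf Step C:} Let $L_n(z)$ be the density of $Q_z$ with respect to $P$ on $\cF_n$. Fix $K>0$ and put
\[
y_n(z)=\frac{D_n-T_n(z)}{\sqrt n},\qquad \cZ_n=\{z\in H_+:|z|\le K,\ |y_n(z)|\le n^\eta\},
\]
\[
\Lambda_n(z)=\log L_n(z)+\tfrac12\ip{y_n(z)}{Jy_n(z)}-\tfrac12(\tr J)\log n.
\]
Let $P^*$ denote $P$ or any one of the laws $Q_{z_0}$. We claim that $P^*$-almost surely on $\{|Z|<K\}$ there is a finite $\Lambda$ such that
\begin{equation}\label{key}
\sup_{z\in\cZ_n}|\Lambda_n(z)-\Lambda|\to0.
\end{equation}
In other words, near $Z$ the likelihood ratio is a Gaussian peak of height about $n^{\tr J/2}$. Its base will turn out to have volume about $n^{-\tr J/2}$. So its integral has a finite positive limit, and this is what equivalence requires. The reason for (\ref{key}) is that (\ref{ricc}) cancels all the divergent terms in the increments of $\Lambda_n$.

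\subsection{Limits and estimates}

In this subsection the path satisfies (\ref{close}) with $|Z|<K$. Then $u_k$ and $p_k-\pi$ are $O(k^{-c})$, and $Z\in\cZ_n$ for large $n$. By (\ref{tprop}) and (\ref{inv}) the sets $\cZ_n$ shrink to $Z$. By (\ref{sep}),
\begin{equation}\label{window}
y_k(z)=O(k^\eta)\quad\mbox{uniformly for }n\ge k,\ z\in\cZ_n.
\end{equation}
The estimates below are uniform in the same sense, for large $k$.

{\bf Step 1:} We compute one increment of $\Lambda_k$. Put $\eps=\chi_{k+1}-p_k$ and
\[
\omega_k=p_k-\pi-(T_{k+1}-T_k)-My_k/\sqrt k.
\]
Since $f$ has derivative $M$ at $0$,
\[
\omega_k=f(u_k)-f(T_k/k)-M(u_k-T_k/k)+O(1/k)=O(k^{-1/2-c+\eta}).
\]
The projection $\Phi$ is inactive, so $q_k^z-p_k=-Jy_k/\sqrt k-\omega_k$. The entries of this vector add up to zero. Hence $L_{k+1}/L_k=1+X$, where
\[
X=\sum_j\frac{(q^z_{kj}-p_{kj})\eps_j}{p_{kj}}=-\frac{\ip{Jy_k}\eps}{\sqrt k}+A_k(z)\eps
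\]
and $A_k(z)$ is an $\cF_k$-measurable linear form of size $O(k^{-1/2-c+\eta})$. It follows that
\begin{equation}\label{inc1}
\log\frac{L_{k+1}}{L_k}=-\frac{\ip{Jy_k}\eps}{\sqrt k}+A_k(z)\eps-\frac{\ip{Jy_k}\eps^2}{2k}+O(k^{-1-c+3\eta}).
\end{equation}
On the other hand $\sqrt{k+1}\,y_{k+1}=\sqrt k\,y_k+\eps+My_k/\sqrt k+\omega_k$, so that
\[
y_{k+1}-y_k=\eps/\sqrt k+By_k/k+O(k^{-1-c+\eta}).
\]
By (\ref{ricc}) we have $\ip{Jy}{By}=\frac12|Jy|^2$. So the increment of $\frac12\ip{y_k}{Jy_k}$ is
\begin{equation}\label{inc2}
\frac{\ip{Jy_k}\eps}{\sqrt k}+\frac{|Jy_k|^2}{2k}+\frac{\ip\eps{J\eps}}{2k}+O(k^{-1-c+2\eta}).
\end{equation}
Adding (\ref{inc1}) and (\ref{inc2}) gives
\begin{eqnarray}
\Lambda_{k+1}(z)-\Lambda_k(z)&=&A_k(z)\eps+\frac{|Jy_k|^2-\ip{Jy_k}\eps^2}{2k}\nonumber\\
&&+\,\frac{\ip\eps{J\eps}-\tr J}{2k}+O(k^{-1-c+3\eta}).\label{inc}
\end{eqnarray}

{\bf Step 2:} We add up the increments. If $\chi$ is drawn with probabilities $\pi$, then $E\ip v{\chi-\pi}^2=|v|^2$ for $v\in H$. This is the reason for our choice of inner product. Under $P^*$ the conditional mean of $\eps$ is $O(k^{-1/2+\eta})$: it is zero under $P$, and under $Q_{z_0}$ we use step 1 at $z=z_0=Z$. Consequently the conditional second moment of $\eps$, as an operator on $H$, is $I+O(k^{-c})$.

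The first three terms on the right of (\ref{inc}) therefore have conditional means $O(k^{-1-c+2\eta})$. After centering, they are a linear form in the bounded martingale difference obtained by centering $(\eps,\eps\otimes\eps)$. This form is $O(k^{-1/2-c+2\eta})$ in the range (\ref{window}). Its defining formula is Lipschitz in $z$ on $\{|z|\le K\}$, with a constant that grows polynomially in $k$. Lemma \ref{net} now shows that the part of the sum coming from the block $[m,2m]$, stopped at $n$ if necessary, is $O(m^{-c+4\eta})$. Since $4\eta<c$,
\[
\sup_{n\ge m}\ \sup_{z\in\cZ_n}|\Lambda_n(z)-\Lambda_m(z)|=O(m^{-c+4\eta})\to0.
\]
In particular $\Lambda_n(Z)$ has a finite limit $\Lambda$. Each $\Lambda_m$ is continuous and $\cZ_n$ shrinks to $Z$, so (\ref{key}) follows.

{\bf Step 3:} We integrate. Put $\ell_n=\int_{\cZ_n}L_n(z)\gamma(z)\,dz$, and change the variable to $v=\Pi_+y_n(z)$. By the last identity in (\ref{tprop}), this change is one to one and
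\[
dz=(1+o(1))\,n^{-\tr(B|_{H_+})}\,dv=(1+o(1))\,n^{-\tr J/2}\,dv.
\]
By (\ref{inv}) the range of $v$ eventually contains any given ball of $H_+$. Since $J$ has kernel $H_-$, we have $\ip{y_n}{Jy_n}=\ip v{Jv}$, and this form is positive definite on $H_+$. Thus $P^*$-almost surely on $\{|Z|<K\}$,
\begin{equation}\label{laplace}
\ell_n\to e^\Lambda\gamma(Z)\int_{H_+}e^{-\ip v{Jv}/2}\,dv\in(0,\infty).
\end{equation}

\subsection{Conclusion of the proof}

We use the martingale form of the Lebesgue decomposition. If a finite measure has densities $\phi_n$ with respect to $P$ on $\cF_n$, then its absolutely continuous part has density $\lim\phi_n$, and its singular part is carried by $\{\limsup\phi_n=\infty\}$.

Let $Q=\int Q_z\gamma(z)\,dz$. Its density on $\cF_n$ is at least $\ell_n$. By (\ref{laplace}) under $P$, and since $K$ is arbitrary, the limiting density is positive $P$-almost surely. Hence $P\ll Q$.

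For the converse consider
\[
Q^{K,m}=\int_{|z|<K}Q_z\big(\,\cdot\,\cap\{z\in\cZ_n\mbox{ for all }n\ge m\}\big)\gamma(z)\,dz.
\]
For $n\ge m$ its density on $\cF_n$ is at most $\ell_n$. By (\ref{laplace}) under the laws $Q_z$, the sequence $\ell_n$ is bounded $Q^{K,m}$-almost everywhere. So $Q^{K,m}\ll P$. By step B these measures increase to $Q$ as $m,K\to\infty$, and hence $Q\ll P$.

Finally, let $\phi=dP/dQ$. Since $Z=z$ under $Q_z$, the law of $Z$ under $P$ has density $\gamma(z)\int\phi\,dQ_z$, which is positive and finite almost everywhere. The conditional law given $Z=z$ is $\phi\,dQ_z$, normalized. For almost every $z$ the function $\phi$ is positive $Q_z$-almost surely. This proves the theorem. \hfill$\Box$

\section{Case of stochastic matrices}

From now on we observe $r\ge1$ independent runs, with joint law $P_R^r$ and limits $\mathbf Z=(Z^1,\dots,Z^r)$. A sum without limits extends over the runs and over $1\le k<n$.

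Let $g(R)$ be the greatest number of Jordan blocks belonging to one large eigenvalue, with $g(R)=0$ if there is no large eigenvalue. For $\mathbf z\in H_+^r$ let $C(\mathbf z)$ be the smallest $M$-invariant subspace containing $z^1,\dots,z^r$. By the rational canonical form, $C(\mathbf z)=H_+$ is possible exactly when $g(R)\le r$. In that case it holds outside a proper algebraic set. By theorem \ref{th1},
\begin{equation}\label{gen}
C(\mathbf Z)=H_+\quad\mbox{almost surely, if }g(R)\le r.
\end{equation}
We show that in this case least squares is consistent for balanced urns.

\subsection{$\re\lambda\le1/2$}

We need a lower bound for the fluctuations in $H_-$. It holds for every $R\in\cR$ and will be used again in section 5. For a sequence of vectors $x_k$ define the block averages
\[
[x]_j=2^{-3j/2}\sum_{2^j\le k<2^{j+1}}k\,x_k.
\]
For a polynomial $\varphi(t)=\sum_i\varphi_it^i$ put $[x]^\varphi_j=\sum_i\varphi_i[x]_{j+i}$. By the Cauchy--Schwarz inequality,
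\begin{equation}\label{cs}
\sum_{j<q}|[x]_j^\varphi|^2\le const.\sum_{k<2^{q+\deg\varphi}}|x_k|^2.
\end{equation}

\begin{lemma}\label{rough}
Let $\varphi$ be a real monic polynomial divisible by the characteristic polynomial of $2^B$. Almost surely there is $\delta>0$ such that, for all large $q$ and all linear forms $\theta$ on $H_-$,
\[
\sum_{j<q}\theta\big([\Pi_-u]^\varphi_j\big)^2\ge\delta q|\theta|^2.
\]
\end{lemma}

{\bf Proof.} By (\ref{close}), $\Pi_-D_{k+1}=(I+M/k)\Pi_-D_k+\Pi_-\zeta_{k+1}+\tO(k^{-1/2-c})$. So for $m=2^j\le k\le2m$,
\[
\Pi_-D_k=(k/m)^M\Pi_-D_m+\sum_{l=m}^{k-1}(k/l)^M\Pi_-\zeta_{l+1}+o(\sqrt m).
\]
Put $Y_j=\Pi_-D_m/\sqrt m$ and $\Psi(s)=\int_s^2(x/s)^Mdx$. Then
\[
Y_{j+1}=2^BY_j+\tilde\xi_j+o(1),\qquad[\Pi_-u]_j=\Psi(1)Y_j+\xi_j+o(1).
\]
Here $\xi_j$ and $\tilde\xi_j$ are sums of the $\zeta_{l+1}$, $m\le l<2m$, with nonrandom coefficients $O(m^{-1/2})$. They are martingale differences in $j$ with bounded fourth moments.

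Since $p_l\to\pi$, the sum of the conditional covariances of the terms of $\xi_j$ tends to $\Sigma=\int_1^2\Psi(s)\Pi_-\Pi_-^*\Psi(s)^*ds$. This is a nondegenerate covariance on $H_-$, because $\Psi(s)$ is invertible for $s<2$ close to $2$. By the strong law for $L^2$-bounded martingale differences, the averages of $\xi_j\otimes\xi_j$ tend to $\Sigma$. For each $i\ge1$, the averages of $\xi_j\otimes\xi_{j-i}$ and $\xi_j\otimes\tilde\xi_{j-i}$ tend to zero.

Because $\varphi(2^B)=0$, the vector $[\Pi_-u]_j^\varphi$ equals $\xi_{j+\deg\varphi}$, plus a fixed linear combination of $\xi_{j+i}$ and $\tilde\xi_{j+i}$ with $0\le i<\deg\varphi$, plus $o(1)$. Expanding the square gives the result. \hfill$\Box$

\medskip
For the rest of this section let $a=0$ and $g(R)\le r$. Put $x_k=N_k/k$, so that $p_k=R'x_k+O(1/k)$. The least squares estimator is
\[
\hat R_n=\Big(\sum x_kx_k'\Big)^{-1}\sum x_k\chi_{k+1}',
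\]
defined arbitrarily while the inverse does not exist. Write $\|\theta\|_n^2=\sum(\theta'x_k)^2$ for $\theta\in\mathbb R^d$, and $t=\log n$. Split $\theta=\theta_++\theta_-$, where $\theta_-$ lies in the spectral subspace of $R$ for $\re\lambda\le1/2$, and $\theta_+$ in that of the remaining eigenvalues, including $1$. Then $\theta_-'x_k=\theta_-'\Pi_-u_k$. By (\ref{close}), (\ref{cs}) and lemma \ref{rough},
\begin{equation}\label{minus}
\sqrt t\,|\theta_-|=O(\|\theta_-\|_{n^\eta}),\qquad\|\theta_-\|_n=O(t^C|\theta_-|),
\end{equation}
uniformly in $\theta$, with a nonrandom $C$.

\subsection{$\re\lambda>1/2$}

Put $\vartheta=n^{R-I/2}\theta_+$, so that $|\theta_+|=O(n^{-\eta}|\vartheta|)$. Relation (\ref{close}) now reads $N_k=k^{R'}(\pi+Z)+\tO(\sqrt k)$. Passing from sums to integrals,
\[
\|\theta_+\|_n^2=\sum_{i=1}^r\int_0^1\big(\vartheta's^{R'-I}(\pi+Z^i)\big)^2ds+o(|\vartheta|^2).
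\]
If the integrals vanish, then $\vartheta$ annihilates the $R'$-invariant subspace generated by the vectors $\pi+Z^i$. By (\ref{gen}), and since $1$ is not an eigenvalue of $M$, this subspace is $\mathbb R\pi\oplus H_+$. So $\vartheta=0$. The limiting form is thus positive definite. Since the $x_k$ are bounded, we get
\begin{equation}\label{plus}
\|\theta_+\|_n\asymp|\vartheta|,\qquad\|\theta_+\|_{n^\eta}=O(n^{-\eta/2}|\vartheta|).
\end{equation}

\subsection{The two parts together}

The triangle inequality, (\ref{minus}) and (\ref{plus}) give
\[
|\vartheta|=O(\|\theta\|_n+t^C|\theta_-|),\qquad\sqrt t\,|\theta_-|=O(\|\theta\|_n+n^{-\eta/2}|\vartheta|).
\]
Substituting the first bound in the second, we obtain
\begin{equation}\label{both}
\sqrt t\,|\theta|=O(\|\theta\|_n),\qquad|\vartheta|=O(t^C\|\theta\|_n).
\end{equation}
In particular $\sum x_kx_k'$ is eventually invertible. Its least eigenvalue can be as small as the logarithm of its greatest, so the consistency criterion of Lai and Wei \cite{lw} does not apply. Instead we compare it with the nonrandom form
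\[
\Gamma_m(\theta)=|\theta_-|^2+(\log m)^{-2C}|m^{R-I/2}\theta_+|^2.
\]
For $m\le n\le2m$, the ratio $\|\theta\|_n^2/\Gamma_m(\theta)$ is bounded below by a positive constant, by (\ref{both}). It is bounded above by a power of $\log m$, by (\ref{minus}) and (\ref{plus}). Apply lemma \ref{self} with $\Gamma=\Gamma_m$ and $\delta=(\log m)^{-2}$, which is summable over the powers of $2$. Almost surely, uniformly in $\theta$ and for each color $j$,
\[
\sum\theta'x_k\,\zeta_{k+1,j}=O\big(\|\theta\|_n\sqrt{\log\log n}\big).
\]
Now let $\theta$ be the $j$-th column of $\hat R_n-R$. The normal equations give $\|\theta\|_n^2=\sum\theta'x_k(\zeta_{k+1,j}+O(1/k))$, and the terms $O(1/k)$ contribute $O(\|\theta\|_n)$. Hence $\|\theta\|_n=O(\sqrt{\log\log n})$. With (\ref{both}) this proves the following.

\begin{theorem}\label{th3}
If $R\in\cR$ is balanced and $g(R)\le r$, then $P_R^r$-almost surely
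\[
\hat R_n-R=O\big(\sqrt{\log\log n/\log n}\,\big).
\]
\end{theorem}

\section{Repeated eigenvalues}

Now let $R\in\cR$ be arbitrary. If $g(R)>r$, the $r$ trends span only part of $H_+$. We show that the remaining directions behave as if their eigenvalues had been reflected. For $\mathbf z\in H_+^r$ put
\[
M_{\mathbf z}=M-J_{C(\mathbf z)\oplus H_-},\qquad R_{\mathbf z}=(\pi,M_{\mathbf z},a).
\]
By lemma \ref{reflect}, $R_{\mathbf z}\in\cR$, and the spectral subspace of its large eigenvalues is $C(\mathbf z)$. In particular $g(R_{\mathbf z})\le r$.

On $C(\mathbf z)$ the maps $M_{\mathbf z}$ and $M$ agree, and hence so do the corresponding forms $b$. So for $z\in C(\mathbf z)$ the two urns have the same trend $T_n(z)$ for large $n$. Moreover $M_{\mathbf z}^\flat=M^\flat$. Their laws $Q_z$ therefore have the same conditional probabilities after a nonrandom time, and are equivalent. Write $Q_{\mathbf w}=Q_{w^1}\otimes\cdots\otimes Q_{w^r}$. Theorem \ref{th1}, applied to both urns, says that
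\begin{equation}\label{two}
P_R^r\approx\int_{H_+^r}Q_{\mathbf w}\,d\mathbf w,\qquad P_{R_{\mathbf z}}^r\approx\int_{C(\mathbf z)^r}Q_{\mathbf w}\,d\mathbf w.
\end{equation}
Here Lebesgue measure may be replaced by any equivalent probability.

To combine these relations, let ${\cal A}$ be the algebra of linear maps of $H_+^r$ given by $r\times r$ matrices whose entries are polynomials in $M$. Then ${\cal A}\mathbf z=C(\mathbf z)^r$. Let $A$ be a nondegenerate Gaussian element of ${\cal A}$. It is almost surely invertible, with inverse in ${\cal A}$, so $C(A\mathbf z)=C(\mathbf z)$. For fixed $\mathbf z$ the law of $A\mathbf z$ is equivalent to Lebesgue measure on $C(\mathbf z)^r$. If $\mathbf z$ is independent of $A$ and has a positive density, then conditioning on $A$ shows that the law of $A\mathbf z$ is equivalent to Lebesgue measure on $H_+^r$. Averaging the second relation of (\ref{two}) over $\mathbf z$ therefore gives the first. This proves part 1 of the next theorem.

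\begin{theorem}\label{th4}
Let $R\in\cR$, and let $\gamma$ be a positive probability density on $H_+^r$.

{\bf 1.} We have
\[
P_R^r\approx\int P_{R_{\mathbf z}}^r\,\gamma(\mathbf z)\,d\mathbf z,
\]
and $R_{\mathbf Z}=R_{\mathbf z}$ almost surely under $P^r_{R_{\mathbf z}}$.

{\bf 2.} If $g(R)\le r$, then $R_{\mathbf z}=R$ for almost every $\mathbf z$. If $g(R)>r$, then $M_{\mathbf z}\ne M$ for every $\mathbf z$.

{\bf 3.} If $R$ is balanced, then $P_R^r$-almost surely
\[
\hat R_n-R_{\mathbf Z}=O\big(\sqrt{\log\log n/\log n}\,\big).
\]
So $\hat R_n$ is consistent at $R$ if and only if $g(R)\le r$.
\end{theorem}

Part 2 holds because $J_U=0$ only when $U=H$. The estimate in part 3 holds under every $P_{R_{\mathbf z}}^r$ by theorem \ref{th3}, and so under $P_R^r$ by part 1.

The failure for $g(R)>r$ is not special to least squares. Suppose a Borel function of the runs equals $M_{\mathbf z}$ almost surely under each $P^r_{R_{\mathbf z}}$. By part 1 it equals $M_{\mathbf Z}\neq M$ almost surely under $P_R^r$. In the same way, a sequence of estimators that is consistent in probability at every $R_{\mathbf z}$ converges to $R_{\mathbf Z}$ in $P_R^r$-probability.

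For part 3 of theorem \ref{th2} we need an example in which all these matrices are positive. Let $d\ge3$, $1\le r\le d-2$, and
\[
R=\lambda I+\frac{1-\lambda}d\mathbf 1\mathbf 1',\qquad\frac12<\lambda<\frac d{2d-2}.
\]
Here $M=\lambda I$ and $g(R)=d-1>r$. Lemma \ref{reflect} gives $R_{\mathbf z}=R-(2\lambda-1)\Pi$, where $\Pi$ is the Euclidean orthogonal projection of $\mathbb R^d$ onto $H\cap C(\mathbf z)^\perp$. This matrix is symmetric, its row sums are $1$, and its diagonal is positive. The off-diagonal entries of the orthogonal projection $\Pi+\mathbf 1\mathbf 1'/d$ are at most $1/2$. So those of $R_{\mathbf z}$ are at least
\[
\frac{1-\lambda}d-(2\lambda-1)\Big(\frac12-\frac1d\Big)=\frac12-\lambda\,\frac{d-1}d>0.
\]
This proves part 3 of theorem \ref{th2}. The three-color example of the introduction is $d=3$, $r=1$, $\lambda=4/7$.

\section{General case}

For an unbalanced urn, the form $a$ enters (\ref{rule}) first through the quadratic term $-a(u_k)Mu_k$. Two large eigenvalues $\lambda,\nu$ contribute about $k^{\lambda+\nu-2}$ to this term. That is square summable exactly when $\re(\lambda+\nu)<3/2$, which explains the definition of $V$.

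There is one more difficulty. If $\mu=\lambda+\nu-1$ is also an eigenvalue, then along a single trend this quadratic term looks like a linear one. We call $R$ \emph{resonant} if $\mu=\lambda+\nu-1$ for some large eigenvalues $\lambda,\nu,\mu$, where $\lambda=\nu$ is allowed. Let $\cR_r$ be the set of $R\in\cR$ such that
\[
\dim H_+\le r,\qquad\mbox{or}\qquad R\mbox{ is not resonant and }g(R)\le r.
\]
Note that $\cR_{d-1}=\cR$. We shall show that $r$ runs determine $\cI(R)$ on $\cR_r$.

\subsection{Equal invariants}

Suppose $\cI(R)=\cI(\tilde R)$, and put $\alpha=\tilde a-a$. Under either law,
\[
|p_k-\tilde p_k|=O\big(|\alpha(D_k)|\,|D_k|/k^2+1/k\big).
\]
By (\ref{close}), $D_k=\tO(k^{\lambda_*})$. Since $\alpha$ vanishes on $V$ and $\lambda_*<1$, (\ref{close}) also gives $\alpha(D_k)=O(k^{3/2-\lambda_*-\delta})$ for some $\delta>0$. So $\sum_k|p_k-\tilde p_k|^2<\infty$ almost surely under both laws. By lemma \ref{hell}, $P_R\approx P_{\tilde R}$.

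\subsection{Different invariants}

Fix $R\in\cR_r$. Let $w=(\Delta,\alpha)$ consist of a linear map of $H$ and a linear form on $H$. For each run put
\[
h_k(w)=(1+a(u_k))\,\Delta u_k-\alpha(u_k)\,Mu_k,
\]
and let
\[
\|w\|_n^2=\sum|h_k(w)|^2,\qquad S_n(w)=\sum\ip{h_k(w)}{\chi_{k+1}-\pi-f(u_k)}.
\]
Let $V^\circ\subset V$ be the real spectral subspace of the eigenvalues $\nu$ with $\re\nu+\lambda_*>3/2$. We need two nonrandom subspaces $\cN\subset\cL$:
\[
\cN=\{w:\Delta=0,\ \alpha|_V=0\},\qquad\cL=\{w:\Delta|_{H_+}=0,\ \alpha|_{V^\circ}=0\}.
\]
Our aim is to find one event $\Omega_R$ of probability one on which
\begin{equation}\label{aim}
\|w\|_n\to\infty\quad\mbox{and}\quad S_n(w)=o(\|w\|_n^2)\qquad\mbox{for every }w\notin\cN.
\end{equation}
It is essential that $\Omega_R$ does not depend on $w$.

We use the following elementary fact. Let $\Theta(\sigma)$ be a nonzero finite sum of terms $\sigma^\mu(\log\sigma)^j$ with vector coefficients. Call the greatest real part $\mu_0$ of the exponents its \emph{order}, and give the zero sum order $-\infty$. The leading part of $\Theta$ is $\sigma^{\mu_0}(\log\sigma)^{j_0}$ times a nonzero trigonometric polynomial in $\log\sigma$. So for some $L>1$, $\delta>0$ and all large $x$,
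\begin{equation}\label{order}
\int_x^{Lx}|\Theta(\sigma)|^2\,\frac{d\sigma}\sigma\ge\delta x^{2\mu_0}.
\end{equation}

{\bf Step 1: The event $\Omega_R$.} If $H_+\ne\{0\}$, choose an eigenvalue $\lambda$ with $\re\lambda=\lambda_*$ and a nonzero complex linear form $\psi$ with $\psi M=\lambda\psi$. Let $H_\nu$ be the complex generalized eigenspace of $\nu$, and $z_\nu$ the component of $z$ in it. Put $z_\nu=0$ if $\nu$ is not an eigenvalue. Let $\varphi$ be the product of the characteristic polynomials of $2^B$ and $2^{-3/2}(2^M\otimes2^M)$. Define $\Omega_R$ by four conditions.

\begin{itemize}
\item[(a)] Every run satisfies (\ref{close}).
\item[(b)] If $H_+\neq\{0\}$, then $C(\mathbf Z)=H_+$ and $\psi(Z^i)\ne0$ for all $i$. Moreover, whenever $\nu$ and $\mu=\lambda+\nu-1$ are both large eigenvalues, the vectors $(Z^i_\mu,\psi(Z^i)Z^i_\nu)$, $i\le r$, span $H_\mu\oplus H_\nu$.
\item[(c)] The first run satisfies the conclusion of lemma \ref{rough} for this $\varphi$.
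\item[(d)] The ratio $S_n(w)^2/(|w|^2+\|w\|_n^2)$ is $O(\log n)$ uniformly in $w\ne0$. It is $O(\log\log n)$ uniformly in nonzero $w\in\cL$.
\end{itemize}

We check that these hold almost surely. For (a) and (c) this has been shown. The first sentence of (b) follows from (\ref{gen}) and theorem \ref{th1}. The second matters only for resonant $R$. Then $\mu\ne\nu$, so $r\ge\dim H_+\ge\dim H_\mu+\dim H_\nu$. The coordinates of $(z_\mu,\psi(z)z_\nu)$ are linearly independent polynomials in $z$. So the matrix of their values at $r$ points has full rank outside a proper algebraic set, and $\mathbf Z$ has a density.

For (d), write $\chi_{k+1}-\pi-f(u_k)=\zeta_{k+1}+O(1/k)$. The terms $O(1/k)$ contribute $O(\|w\|_n)$ to $S_n(w)$. For all $w$ we have $h_k(w)=O(|w|)$. For $w\in\cL$, (\ref{close}) gives $h_k(w)=\tO(k^{-1/2})|w|$. Now apply lemma \ref{self} with $\Gamma(w)=|w|^2$, once on the whole space and once on $\cL$, and let $\delta\to0$.

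In the next two steps the paths lie in $\Omega_R$, and the arguments are deterministic.

{\bf Step 2: The case $w\notin\cL$.} For each run write $T=\sigma^MZ$ and
\[
\Theta(\sigma)=(\sigma-b(MT))\,\Delta T-\alpha(T)\,MT.
\]
At $\sigma=\sigma(k,Z)$ we have $k+a(T)=\sigma-b(MT)$. So (a) gives
\[
k^2h_k(w)=\Theta(\sigma(k,Z))+\tO(k^{3/2}).
\]
Suppose $\Theta$ has order greater than $3/2$ for some run. By (\ref{order}), $\|w\|_n^2\ge n^\delta$ for some $\delta>0$ and all large $n$. Then (\ref{aim}) follows from the first bound in (d).

It remains to show that if $\Theta$ has order at most $3/2$ for every run, then $w\in\cL$. In this case every run satisfies
\begin{equation}\label{match}
\Delta T=(1+O(\sigma^{-c}))\,\sigma^{-1}\alpha(T)\,MT+\tO(\sigma^{1/2}).
\end{equation}
Suppose $\alpha$ does not vanish on $V^\circ$. Among the eigenvalues $\nu$ with $\alpha|_{H_\nu}\neq0$, take one with greatest real part. Then $\mu=\lambda+\nu-1$ has real part greater than $1/2$. Applying $\psi$ to (\ref{match}) gives
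\[
\psi(\Delta\sigma^MZ)=\lambda\sigma^{\lambda-1}\psi(Z)\,\alpha(\sigma^MZ)+O(\sigma^{\re\mu-\delta})
\]
for some $\delta>0$. By (\ref{order}) the terms with exponent $\mu$ on the two sides agree. That is,
\begin{equation}\label{res}
\psi(\Delta\sigma^MZ^i_\mu)=\lambda\sigma^{\lambda-1}\psi(Z^i)\,\alpha(\sigma^MZ^i_\nu)\qquad(\sigma>0,\ i\le r).
\end{equation}
If $\mu$ is not an eigenvalue, the left side is zero. By (b) the vectors $\sigma^MZ^i_\nu$ span $H_\nu$, so $\alpha|_{H_\nu}=0$. If $\mu$ is an eigenvalue, put $\sigma=1$ in (\ref{res}). The last part of (b) again gives $\alpha|_{H_\nu}=0$. Both conclusions contradict the choice of $\nu$.

So $\alpha$ vanishes on $V^\circ$, and (\ref{match}) reduces to $\Delta\sigma^MZ^i=\tO(\sigma^{1/2})$. All exponents on the left have real part greater than $1/2$, so the left side is identically zero. Since $C(\mathbf Z)=H_+$, we get $\Delta|_{H_+}=0$. Thus $w\in\cL$.

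{\bf Step 3: The case $w\in\cL\setminus\cN$.} Now $\Theta_0(\sigma)=\alpha(\sigma^MZ)M\sigma^MZ$ has order at most $3/2$. By (a) and $\sigma(k,Z)=k(1+O(k^{-c}))$, there is $\delta>0$ such that
\begin{equation}\label{crit}
h_k(w)=\Delta\Pi_-u_k-k^{-2}\Theta_0(k)+O(k^{-1/2-\delta}).
\end{equation}

If $\Delta=0$, then $\alpha$ does not vanish on $V$. By (b), for some run the function $\psi(\Theta_0(\sigma))=\lambda\sigma^\lambda\psi(Z)\alpha(\sigma^MZ)$ has order exactly $3/2$. Then (\ref{order}) gives $\liminf\|w\|_n^2/\log n>0$.

If $\Delta\ne0$, then $\Delta$ does not vanish on $H_-$. The $j$-th block average of $k^{-2}\Theta_0(k)$ is $2^{-3j/2}\int_1^2\Theta_0(2^js)\,ds/s+o(1)$. Its main term is a fixed linear image of $\{2^{-3/2}(2^M\otimes2^M)\}^j(Z\otimes Z)$, and is annihilated by $\varphi$. Therefore
\[
[h(w)]^\varphi_j=\Delta[\Pi_-u]_j^\varphi+o(1).
\]
By (c) and (\ref{cs}), again $\liminf\|w\|_n^2/\log n>0$.

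In both cases the second bound in (d) completes the proof of (\ref{aim}).

{\bf Step 4: Separation.} Let $R,\tilde R\in\cR_r$ have different invariants, and suppose that some $r$-tuple of paths lies in $\Omega_R\cap\Omega_{\tilde R}$. By (a), $\pi=\tilde\pi$. Put $w=(\tilde M-M,\tilde a-a)$. Then $w\notin\cN$, and $-w$ lies outside the corresponding subspace for $\tilde R$. Marking the quantities that belong to $\tilde R$ with a tilde, we have
\[
h_k(w)=(1+a(u_k))(1+\tilde a(u_k))\{\tilde f(u_k)-f(u_k)\}=-\tilde h_k(-w).
\]
Since $u_k\to0$ and $\|w\|_n\to\infty$,
\[
S_n(w)+\tilde S_n(-w)=\sum\ip{h_k(w)}{\tilde f(u_k)-f(u_k)}=(1+o(1))\|w\|_n^2.
\]
By (\ref{aim}) for $R$ and for $\tilde R$, the left side is $o(\|w\|_n^2)$. This contradiction shows that $\Omega_R$ and $\Omega_{\tilde R}$ are disjoint.

Spectral projections are Borel functions of $R$, and $\lambda,\psi$ can be chosen as such. So (a)--(d) are Borel conditions on the pair consisting of $R$ and the paths $\omega$. We code $a|_V$ by composing $a$ with the spectral projection onto $V$. Then
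\[
\{(\omega,\cI(R)):R\in\cR_r,\ \omega\in\Omega_R\}
\]
is an analytic set, and by disjointness it is the graph of a function. Disjoint analytic sets are separated by Borel sets, so this function is Borel measurable on its domain. It therefore extends to a Borel function of all $\omega$ (Kechris \cite{kechris}, theorems 14.7 and 12.2).

Finally take $r=d-1$, so that $\cR_r=\cR$. We have shown that $P_R^r$ and $P_{\tilde R}^r$ are singular when the invariants differ. Their Hellinger affinity is the $r$-th power of that of $P_R$ and $P_{\tilde R}$, so these two laws are singular as well. We have proved our final result.

\begin{theorem}\label{th5}
Let $R,\tilde R\in\cR$, with arbitrary urn laws.

{\bf 1. Dichotomy:} $P_R\approx P_{\tilde R}$ if $\cI(R)=\cI(\tilde R)$, and the two laws are singular otherwise.

{\bf 2. Balance:} $P_R$ is equivalent to an urn law for a balanced member of $\cR$ if and only if $a|_V=0$. That member is then $(\pi,M,0)$. The condition always holds when $\lambda_*<3/4$.

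{\bf 3. Identification:} For every $r\ge1$ there is a Borel function of $r$ infinite runs which equals $\cI(R)$, $P_R^r$-almost surely, for every $R\in\cR_r$. In particular $d-1$ runs suffice for all of $\cR$, and one run suffices for the nonresonant matrices with $g(R)\le1$.
\end{theorem}

The balanced matrix in part 2 is obtained by subtracting $(s-1)\pi'$ from each row of $R$, where $s$ is the sum of that row. Part 3 concerns infinite runs. We have obtained an explicit estimator with a rate only in the balanced case, and for a particular resonant matrix we do not claim that $\dim H_+$ runs are needed.

\section{Appendix}

The four lemmas used above are standard, and we include their short proofs.

\begin{lemma}\label{lln}
Let $L$ be a linear map of $H$ whose eigenvalues have real part less than $1$. Suppose that almost surely $E\{\chi_{n+1}|\cF_n\}=\pi+\theta_nLu_n+o(1)$, with $0\le\theta_n\le1$. Then $u_n\to0$ almost surely.
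\end{lemma}

{\bf Proof.} Choose an inner product and $\beta\in[0,1)$ with $\ip u{Lu}_*\le\beta|u|_*^2$. Since $u_{n+1}=u_n+(\chi_{n+1}-\pi-u_n)/(n+1)$,
\[
|u_{n+1}|_*^2\le\Big(1-\frac{2(1-\beta)}{n+1}\Big)|u_n|_*^2+o(1/n)+\xi_{n+1},
\]
where the $\xi_n$ are martingale differences bounded by $const./n$. Their series converges almost surely. The numbers $|u_n|_*^2+\sum_{k>n}\xi_k$ satisfy the same inequality without its last term, so their upper limit is at most zero. \hfill$\Box$

\medskip
The next lemma is the easy half of the criterion of Kabanov, Liptser and Shiryaev \cite{kls}.

\begin{lemma}\label{hell}
Let $P,\tilde P$ have positive conditional probabilities $p_n,\tilde p_n$. If $P$-almost surely $p_n\to\pi$ and $\sum_n|p_n-\tilde p_n|^2<\infty$, then $P\ll\tilde P$.
\end{lemma}

{\bf Proof.} The density of $\tilde P$ with respect to $P$ on $\cF_n$ is $\prod_{k<n}(1+X_k)$, where the $X_k>-1$ are $P$-martingale differences with $|X_k|\le\max_j|\tilde p_{kj}-p_{kj}|/p_{kj}$. These bounds are $\cF_k$-measurable and square summable. So $\sum_kX_k$ and $\sum_kX_k^2$ converge, and the product has a positive limit $P$-almost surely. \hfill$\Box$

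\begin{lemma}\label{net}
Let $\xi_k$ be bounded martingale differences in a Euclidean space. Let $A_k(z)$, $|z|\le K$, be $\cF_k$-measurable linear forms whose Lipschitz constants in $z$ are almost surely $O(k^C)$. Fix a real $\beta$ and $\eta>0$. Almost surely, for all large $m$ and all $l\in[m,2m]$,
\[
\Big|\sum_{k=m}^{l-1}A_k(z)\xi_{k+1}\Big|\le m^{\beta+1/2+\eta}
\]
for every $z$ such that $|A_k(z)|\le m^\beta$ for $m\le k<l$.
\end{lemma}

{\bf Proof.} Project $A_k(z)$ onto the ball of radius $m^\beta$. This does not increase its Lipschitz constant. For fixed $z$ and $l$, Azuma's inequality bounds the probability that the resulting sum exceeds half the stated bound by $2\exp(-const.\,m^{2\eta})$. Take a union over $l$ and over a net of mesh $m^{-C-|\beta|-2}$, which has polynomially many points. The Borel--Cantelli lemma and the Lipschitz bound complete the proof. \hfill$\Box$

\medskip
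The last lemma is the self-normalized bound obtained by the method of mixtures; see de la Pe\~na, Klass and Lai \cite{pkl} and Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{aps}.

\begin{lemma}\label{self}
Let $\xi_k$ be martingale differences in a Euclidean space with $|\xi_k|^2\le c_0$. Let $h_k(w)$ be $\cF_k$-measurable and linear in a finite dimensional parameter $w$. Put $U_n(w)=\sum_{k<n}\ip{h_k(w)}{\xi_{k+1}}$ and $V_n(w)=\sum_{k<n}|h_k(w)|^2$. Let $\Gamma$ be a nonrandom positive definite quadratic form. With probability at least $1-\delta$, for all $n$ and $w$,
\[
U_n(w)^2\le c_0\,\{\Gamma(w)+V_n(w)\}\Big\{\log\frac{\det(\Gamma+V_n)}{\det\Gamma}+2\log\frac1\delta\Big\}.
\]
\end{lemma}

{\bf Proof.} By Hoeffding's lemma $\exp\{U_n(w)-c_0V_n(w)/2\}$ is a supermartingale. Integrate it against the Gaussian law with density proportional to $e^{-c_0\Gamma(w)/2}$. This gives the supermartingale
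\[
\Big(\frac{\det\Gamma}{\det(\Gamma+V_n)}\Big)^{1/2}\exp\Big\{\frac1{2c_0}\sup_{w\ne0}\frac{U_n(w)^2}{\Gamma(w)+V_n(w)}\Big\},
\]
which starts at $1$. The probability that it ever exceeds $1/\delta$ is at most $\delta$. \hfill$\Box$

\medskip
For several runs the lemma is applied in the product of the corresponding Euclidean spaces.

\begin{thebibliography}{99}

\bibitem{aps} Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. {\em Advances in Neural Information Processing Systems} {\bf 24}.

\bibitem{ak} Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. {\em Ann. Math. Statist.} {\bf 39}, 1801--1817.

\bibitem{bd} Basak, G. K. and Dasgupta, A. (2005). Central limit theorems for a class of irreducible multicolor urn models. arXiv preprint, July 2005.

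\bibitem{blee} Basak, G. K. and Lee, P. (2008). Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein--Uhlenbeck processes that are not necessarily stable. arXiv:0805.4535.

\bibitem{bl} Bercu, B. and Laulin, L. (2021). How to estimate the memory of the elephant random walk. arXiv:2112.10405.

\bibitem{bk} Blackwell, D. and Kendall, D. (1964). The Martin boundary for P\'olya's urn scheme, and an application to stochastic population growth. {\em J. Appl. Probab.} {\bf 1}, 284--296.

\bibitem{cor} Cranston, M., Orey, S. and R\"osler, U. (1983). The Martin boundary of two dimensional Ornstein--Uhlenbeck processes. In {\em Probability, Statistics and Analysis}, London Math. Soc. Lecture Note Ser. {\bf 79}.

\bibitem{pkl} de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. {\em Ann. Probab.} {\bf 32}, 1902--1933.

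\bibitem{feller} Feller, W. (1943). On a general class of ``contagious'' distributions. {\em Ann. Math. Statist.} {\bf 14}, 389--400.

\bibitem{freedman} Freedman, D. A. (1965). Bernard Friedman's urn. {\em Ann. Math. Statist.} {\bf 36}, 956--970.

\bibitem{janson} Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized P\'olya urns. {\em Stochastic Process. Appl.} {\bf 110}, 177--245.

\bibitem{kls} Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. {\em Math. USSR Sb.} {\bf 33}, 203--221.

\bibitem{kechris} Kechris, A. S. (1995). {\em Classical Descriptive Set Theory}. Springer, New York.

\bibitem{lw} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\em Ann. Statist.} {\bf 10}, 154--166.

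\bibitem{mailler} Mailler, C. (2014). Describing the asymptotic behaviour of multicolour P\'olya urns via smoothing systems analysis. arXiv:1407.2879.

\bibitem{muller} M\"uller, N. (2016). Central limit theorem analogues for multicolour urn models. arXiv:1604.02964.

\bibitem{nielsen} Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper, Nuffield College, Oxford.

\bibitem{pm} Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. {\em Econometric Theory} {\bf 29}, 808--837.

\bibitem{pouyanne} Pouyanne, N. (2008). An algebraic approach to P\'olya processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 44}, 293--323.

\bibitem{willems} Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. {\em IEEE Trans. Automat. Control} {\bf 16}, 621--634.

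\end{thebibliography}

\end{document}
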